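# Sharp thresholds for the last iterate of a primal–dual prediction–correction algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Desai and Wang proved that their primal–dual prediction–correction algorithm converges, with an $\mathcal O(1/t)$ rate for averaged iterates. We study the last iterate of the same algorithm, assuming that a saddle point exists and that the prediction matrix is positive definite. Let $\theta\in[-1,1]$ be the extrapolation parameter, $\gamma\in(0,2)$ the relaxation parameter, and $s>0$ a bound on the norm of the scaled coupling matrix, with $(1+\theta)s<2$. The squared residual has the optimal order $\mathcal O(1/t)$ whenever $\gamma\max\{1,1-\theta s^2\}+(1+\theta)s<2$. For $\theta=\pm1$ this boundary is exact: the worst-case exponent equals one if and only if $\gamma\le 2(1-s)$ for $\theta=1$, and if and only if $\gamma(1+s^2)\le2$ for $\theta=-1$. In these two cases we also find the asymptotic value of the exponent, for fixed $\gamma$, as $s$ approaches the end of its admissible range. The lower bounds use bilinear games on polytopes whose dimension may grow with $t$.

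**Keywords** Saddle point problem · Primal–dual algorithm · Prediction–correction algorithm · Last iterate · Convergence rate

## 1 Introduction

We study the problem

$$\min_{y\in\mathcal Y}\max_{x\in\mathcal X}\ \Phi(x,y):=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2,\tag{1.1}$$

in which $\mathcal X$ and $\mathcal Y$ are nonempty closed convex subsets of Euclidean spaces, $A$ and $B$ are matrices, $b$ is a vector, and $\nu>0$.

He and Yuan [8] enlarged the parameter range of the Chambolle–Pock method [4] by adding a correction step of projection type (compare [12]), and Cai et al. [2] modified that step. He, Desai and Wang [9] gave a common framework for these methods, recalled below as Algorithm 1. Their main results are global convergence and an $\mathcal O(1/t)$ bound on the gap of a weighted average of the predictors. The correction length is computed from the current iterate, a device also used in [5, 14].

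These results give no rate for the last iterate, which can be slower than the average [6]. Nonergodic estimates are available for the extragradient method [3] and for related correction schemes [7, 17]. The closest result is due to Latafat and Patrinos [10, Theorem 3.2], whose splitting method contains Algorithm 1. They show that the residual decreases monotonically, and that its square is $\mathcal O(1/t)$, when $\gamma\le2/\kappa$. Here $\kappa$ is a condition number defined in Sect. 3.

In this paper we ask when that rate actually holds. Let $q^*$ be the supremum of the exponents $q$ for which the squared residual is $\mathcal O(t^{-q})$ uniformly over all instances. We assume that a saddle point exists and that the scaled coupling matrix has norm at most $s$, where $(1+\theta)s<2$; for $\rho\ge0$ in Algorithm 1 one may take $s=\sqrt{\tau\sigma}\|A\|$. Put

$$\underline\gamma:=\frac{2-(1+\theta)s}{\max\{1,1-\theta s^2\}},\qquad \overline\gamma:=\frac{2-2s\sqrt{\max\{\theta,0\}}}{\max\{1,1-\theta s^2\}}.\tag{1.2}$$

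Our contributions are as follows.

1. If $\gamma<\underline\gamma$, the squared residual is $\mathcal O(1/t)$, which is the best uniform order. For every $\theta>-1$ we have $\underline\gamma>2/\kappa$, so this goes beyond [10].
2. If $\theta\ne0$ and $\gamma>\overline\gamma$, then $0<q^*<1$. The two bounds in (1.2) coincide for $\theta=\pm1$, and there $q^*=1$ if and only if $\gamma\le\underline\gamma$.
3. Let $\varkappa=1/(1-s^2)$ for $\theta=1$ and $\varkappa=1+s^2$ for $\theta=-1$. For fixed $\gamma$, $q^*\sim\log(2/\gamma)/\log\varkappa$ as $\varkappa\to\infty$.

For example, take the Chambolle–Pock predictor $\theta=1$ with $\gamma=1$ and $\rho=0$. The condition of [10] is $\tau\sigma\|A\|^2\le1/9$, the exact threshold is $1/4$, and the algorithm converges for $\tau\sigma\|A\|^2<1$.

Our upper bounds compare the iterate with a moving average of earlier ones, an idea familiar from subgradient methods [11, 15], and they use the transportation formula of [1]. Our lower bounds use interpolation by convex sets as in [13], and frequency-domain calculations in the spirit of [16].

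Section 2 fixes notation, and Sect. 3 states the algorithm and brings it to a scaled form. Section 4 proves the upper bounds and Sect. 5 the lower bounds. Section 6 lists what remains open.

## 2 Preliminaries

For a symmetric positive semidefinite $G$, write $\|v\|_G^2=\langle v,Gv\rangle$. The two components of a primal–dual vector $v$ are $v_x$ and $v_y$, and the letter $l$ ranges over $\{x,y\}$. We put $[r]_-=\max\{-r,0\}$.

Let $u=(x,y)$ and $\Omega=\mathcal X\times\mathcal Y$, and let $N_\Omega$ be the normal cone of $\Omega$. The saddle points of (1.1) are the solutions of

$$0\in F(u)+N_\Omega(u),\qquad F(u):=\begin{pmatrix}-A^\top y\\ Ax+\nu B^\top(By-b)\end{pmatrix}.\tag{2.1}$$

This operator is the sum of a skew linear map and two monotone operators acting separately on $x$ and on $y$. We use the two monotonicity inequalities individually, and this is the source of the larger range in (1.2).

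## 3 Algorithm

Choose $\tau,\sigma>0$, $\theta\in[-1,1]$, $\gamma\in(0,2)$, and $\rho$ such that $H_y:=\sigma^{-1}I+2\rho B^\top B$ is positive definite. Set

$$M:=\begin{pmatrix}\tau^{-1}I&A^\top\\ \theta A&H_y\end{pmatrix},\qquad H:=\begin{pmatrix}\tau^{-1}I&0\\0&H_y\end{pmatrix}.$$

**Algorithm 1** ([9]) From an arbitrary $u^0$, for $k=0,1,\dots$, compute the predictor

$$\begin{aligned}\tilde x^k&=\arg\max_{x\in\mathcal X}\{\tau\Phi(x,y^k)-\tfrac12\|x-x^k\|^2\},\qquad \bar x^k=\tilde x^k+\theta(\tilde x^k-x^k),\\ \tilde y^k&=\arg\min_{y\in\mathcal Y}\{\sigma\Phi(\bar x^k,y)+\tfrac12\|y-y^k\|^2+\sigma\rho\|B(y-y^k)\|^2\},\end{aligned}$$

and then the correction

$$u^{k+1}=u^k-\gamma\alpha_kH^{-1}M(u^k-\tilde u^k),\qquad \alpha_k=\frac{\langle u^k-\tilde u^k,M(u^k-\tilde u^k)\rangle}{\|H^{-1}M(u^k-\tilde u^k)\|_H^2}.$$

The optimality conditions of the two subproblems characterize the predictor by

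$$M(u^k-\tilde u^k)\in F(\tilde u^k)+N_\Omega(\tilde u^k).\tag{3.1}$$

If $u^k=\tilde u^k$, the method stops at a solution and all our bounds are trivial from then on. We therefore disregard this case.

Throughout, we assume that a saddle point $u^*$ exists and that, for some $s>0$,

$$K:=\sqrt\tau\,H_y^{-1/2}A\quad\text{satisfies}\quad\|K\|\le s,\qquad(1+\theta)s<2.\tag{3.2}$$

Such an $s$ exists exactly when $M+M^\top$ is positive definite, which is assumed in [9].

Call $q$ *attainable* if there is a constant $C=C(\theta,s,\gamma,q)$ such that

$$\|u^t-\tilde u^t\|_H^2\le\frac{CR^2}{(t+1)^q},\qquad R:=\|u^0-u^*\|_H,\tag{3.3}$$

for all $t$, all starting points, and all instances satisfying (3.2), in all dimensions. Let $q^*=q^*(\theta,s,\gamma)$ be the supremum of the attainable exponents.

*Remark 3.1* By (3.1), the residual in (3.3) controls the distance from zero to $F(\tilde u^t)+N_\Omega(\tilde u^t)$. It also controls the gap used in [9], since for $u\in\Omega$

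$$\langle\tilde u^t-u,F(u)\rangle\le\|M(u^t-\tilde u^t)\|_{H^{-1}}\|\tilde u^t-u\|_H.$$

Thus (3.3) gives a gap of order $t^{-q/2}$ at the last iterate. The ergodic bound of [9] concerns a different point and remains in force.

From now on we use the variables $H^{1/2}(u-u^*)$, keeping the same letters. Then $H=I$ and $u^*=0$, and $M$ and the skew part $S$ of the operator become

$$M=\begin{pmatrix}I&K^\top\\\theta K&I\end{pmatrix},\qquad S=\begin{pmatrix}0&-K^\top\\K&0\end{pmatrix}.$$

Put

$$G:=\tfrac12(M^{-1}+M^{-\top}),\qquad d^k:=M(u^k-\tilde u^k),\qquad n^k:=d^k-S\tilde u^k,\qquad h_k:=\gamma\alpha_k.$$

Then

$$u^{k+1}=u^k-h_kd^k,\qquad \alpha_k=\|d^k\|_G^2/\|d^k\|^2.\tag{3.4}$$

Since $1-\theta s^2>0$, the norms of $M$ and $M^{-1}$ are bounded in terms of $\theta$ and $s$. We may therefore replace $u^t-\tilde u^t$ by $d^t$ in (3.3).

Let $\lambda$ and $\Lambda$ be the minimum and the maximum of $(1+\frac{1+\theta}2\varsigma)/(1-\theta\varsigma^2)$ over $|\varsigma|\le s$. The minimum is taken at $\varsigma=-s$: this is clear for $\theta\le0$, and for $\theta>0$ the function is increasing. Define

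$$\kappa:=\frac\Lambda\lambda,\qquad\Lambda_0:=\max\Big\{1,\frac1{1-\theta s^2}\Big\},\qquad c:=\frac2\gamma-1,\qquad a:=\frac{2\kappa}\gamma .$$

Then $\underline\gamma=2\lambda/\Lambda_0$. Also $\Lambda>\Lambda_0$ for $\theta>-1$, so that $\underline\gamma>2/\kappa$ in that case.

**Lemma 3.1** *The following statements hold.*

(i) $\langle n_l^k-n_l^j,\tilde u_l^k-\tilde u_l^j\rangle\ge0$ *and* $\langle n_l^k,\tilde u_l^k\rangle\ge0$ *for all $j,k,l$.*

(ii) $\lambda I\preceq G\preceq\Lambda I$, *and* $\|v\|_G^2\le\Lambda_0\big(\|v\|^2-(1+\theta)\langle v_y,Kv_x\rangle\big)$ *for all $v$.*

(iii) *With $D_k:=h_k^2\|d^k\|^2$, we have* $\|u^{k+1}\|^2\le\|u^k\|^2-cD_k$.

*Proof* By (2.1) and (3.1), the pairs $(\tilde u_l^k,n_l^k)$ lie in the graph of a monotone operator that contains $(0,0)$. This gives (i).

With $\Sigma=-\begin{pmatrix}0&K^\top\\K&0\end{pmatrix}$, block inversion yields $G=(I+\frac{1+\theta}2\Sigma)(I-\theta\Sigma^2)^{-1}$. The two factors commute and are positive definite, and the second is at most $\Lambda_0I$. This gives (ii).

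Finally, (i) implies $\langle d^k,\tilde u^k\rangle\ge0$. Hence $\langle d^k,u^k\rangle\ge\|d^k\|_G^2=h_k\|d^k\|^2/\gamma$, and (iii) follows by expanding $\|u^k-h_kd^k\|^2$. □

## 4 Convergence results

In this section $C$ denotes constants that depend only on $\theta,s,\gamma$, unless stated otherwise. By Lemma 3.1,

$$\gamma\lambda\le h_k\le\gamma\Lambda,\qquad\sum_kD_k\le R^2/c,\qquad\|\tilde u^k\|\le C_0R,$$

for some constant $C_0$ of this kind.

We introduce moving averages that are used only in the analysis. Take $L\ge L_0$, where $L_0\ge\max\{6\Lambda,2a\Lambda,2\|M^{-1}\|\}$ depends only on $\theta,s,\gamma$. Put $\beta_k:=h_k/L\le1/3$. Starting from $p^0=0$ and $v^0=-(LI-M^{-1})^{-1}u^0$, define

$$w^k:=d^k-v^k,\qquad v^{k+1}=v^k+\beta_kw^k,\qquad p^{k+1}=p^k+\beta_k(\tilde u^k-p^k),\qquad\bar n^k:=v^k-Sp^k.$$

Note that $\bar n^{k+1}=\bar n^k+\beta_k(n^k-\bar n^k)$. Induction using (3.4) gives $p^k=u^k+(LI-M^{-1})v^k$, that is,

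$$\tilde u^k-p^k=-Lv^k-M^{-1}w^k.\tag{4.1}$$

Define further

$$\chi_k^l:=\langle n_l^k-\bar n_l^k,\tilde u_l^k-p_l^k\rangle,\qquad\varepsilon_0^l:=C_0R\|v^0\|,\qquad\varepsilon_{k+1}^l:=(1-\beta_k)(\varepsilon_k^l+\beta_k\chi_k^l).$$

Let $\chi_k$ and $\varepsilon_k$ be the sums over $l$. Since $S$ is skew, (4.1) gives

$$\chi_k=-L\langle v^k,w^k\rangle-\|w^k\|_G^2.\tag{4.2}$$

**Lemma 4.1** *We have $\varepsilon_k^l\ge0$ and $\varepsilon_k^l+\chi_k^l\ge0$. Consequently,* $|\chi_k^x|+|\chi_k^y|\le e_k:=2\varepsilon_k+\chi_k$.

*Proof* Fix $l$, and let $\Gamma_k^j:=\varepsilon_k^l+\langle n_l^j-\bar n_l^k,\tilde u_l^j-p_l^k\rangle$. Lemma 3.1(i) gives $\Gamma_0^j\ge\varepsilon_0^l-\|v^0\|\|\tilde u^j\|\ge0$. Expanding the convex combinations gives the transportation formula

$$\Gamma_{k+1}^j=(1-\beta_k)\Gamma_k^j+\beta_k\langle n_l^j-n_l^k,\tilde u_l^j-\tilde u_l^k\rangle.$$

Hence all $\Gamma_k^j$ are nonnegative. It remains to observe that $\Gamma_k^k=\varepsilon_k^l+\chi_k^l$ and $\varepsilon_{k+1}^l=(1-\beta_k)^2\varepsilon_k^l+\beta_k(1-\beta_k)\Gamma_k^k$. □

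Our two energies are

$$W_k:=L^2\|v^k\|^2+\tfrac32L\varepsilon_k,\qquad U_k:=W_k-2L\|v^k\|_G^2.$$

They satisfy $0\le U_k\le W_k$. Since $L\|v^0\|\le2R$, we have $W_0\le CR^2$ uniformly in $L$.

**Lemma 4.2** *For every $k$,*

$$W_{k+1}-W_k\le-\tfrac12h_ke_k-2h_k\|w^k\|_G^2+h_k^2\|w^k\|^2,\tag{4.3}$$

$$W_{k+1}\le(1-\beta_k^2)W_k+D_k-h_k\lambda\|w^k\|^2,\tag{4.4}$$

$$U_{k+1}\le(1+a\beta_k^2)U_k-cD_k.\tag{4.5}$$

*Proof* We omit the index $k$ on right-hand sides. The recursions and (4.2) give

$$W_{k+1}-W_k=-\tfrac32h\varepsilon-\tfrac{1+3\beta}2h\chi-2h\|w\|_G^2+h^2\|w\|^2.\tag{4.6}$$

Since $\frac12\le\frac{1+3\beta}2\le1$, Lemma 4.1 yields (4.3).

Again by (4.2), $h^2\|w\|^2=D-h^2\|v\|^2+2h\beta(\chi+\|w\|_G^2)$. Substituting this in (4.6) and using $\chi\ge-\varepsilon$, we obtain

$$W_{k+1}-W_k\le-h\varepsilon-h^2\|v\|^2+D-2h(1-\beta)\|w\|_G^2.\tag{4.7}$$

This implies (4.4), because $\beta^2W\le h^2\|v\|^2+h\varepsilon$.

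Next, subtract from (4.7) twice the identity

$$L\big(\|v^{k+1}\|_G^2-\|v^k\|_G^2\big)=h\big(\|d\|_G^2-\|v\|_G^2-(1-\beta)\|w\|_G^2\big).$$

As $h\|d\|_G^2=D/\gamma$ and $2\Lambda\le ah$, the result is

$$U_{k+1}-U_k\le-cD+h(2\Lambda-h)\|v\|^2\le-cD+(a-1)h^2\|v\|^2.$$

Finally, $L\ge2a\Lambda$ gives $U\ge(1-1/a)L^2\|v\|^2$, and (4.5) follows. □

The next lemma uses the primal–dual structure. It shows that $\Lambda_0$, rather than $\Lambda$, limits the step lengths that can increase the energy.

**Lemma 4.3** *After enlarging $L_0$ if necessary,*

$$W_{k+1}-W_k\le h_k\big(\gamma\Lambda_0-2\lambda+CL^{-1/2}\big)\|w^k\|^2.$$

*Proof* If $e\ge4\Lambda\|w\|^2$, then (4.3) gives $W_{k+1}-W_k\le-2h\lambda\|w\|^2$, which suffices.

Suppose that $e<4\Lambda\|w\|^2$, and put $N^2:=\|v\|^2+\|w\|^2$. By (4.1),

$$\chi^x=\langle w_x+K^\top(\tilde u-p)_y,\ (\tilde u-p)_x\rangle=L^2\langle v_y,Kv_x\rangle+\mathcal O(LN^2).$$

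Lemma 4.1 and (4.2) therefore show that

$$|\langle v_y,Kv_x\rangle|+|\langle v,w\rangle|\le CN^2/L.$$

In particular, $\|d\|^2=(1+\mathcal O(1/L))N^2$.

Let $G':=G-\lambda I$ and $r:=\|w\|_{G'}^2/\|w\|^2$. Lemma 3.1(ii), the triangle inequality and the Cauchy–Schwarz inequality give

$$\|d\|_{G'}\le\sqrt{\Lambda_0-\lambda}\,\|v\|+\sqrt r\,\|w\|+CL^{-1/2}N\le\big(\sqrt{\Lambda_0-\lambda+r}+CL^{-1/2}\big)N.$$

Hence $\alpha_k\le\Lambda_0+r+CL^{-1/2}$. By (4.3),

$$W_{k+1}-W_k\le h(\gamma\alpha_k-2\lambda-2r)\|w\|^2,$$

and the assertion follows because $\gamma<2$. □

**Theorem 4.1** *Assume (3.2) and $\gamma<\underline\gamma$. Then*

$$\|u^t-\tilde u^t\|_H^2\le\frac{CR^2}{t+1}.$$

*On each fixed instance, the left-hand side is also $o(1/t)$.*

*Proof* Fix $L$ so large that the coefficient in Lemma 4.3 is negative. Then $W_k$ is nonincreasing and $\|w^k\|^2\le CW_k$. Since also $\|v^k\|^2\le W_k/L^2$, we get $\|d^k\|^2\le CW_k$.

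Summing (4.4) gives $\sum_k\beta_k^2W_k\le W_0+\sum_kD_k$, and so $\sum_kW_k\le CR^2$. Both assertions follow because $W_k$ is nonincreasing and summable. □

*Remark 4.1* We always have $q^*\le1$, by the usual rotation example (compare [6]). Take $\mathcal X=\mathcal Y=\mathbb R$, $B=0$ and $K=t^{-1/2}$ with $t$ large. Then $d^k=(S+\mathcal O(1/t))u^k$, so $\|u^{k+1}\|^2\ge(1-C/t)\|u^k\|^2$. Hence $\|d^t\|^2\ge R^2/(Ct)$.

To treat the threshold itself, and to match the lower bounds of Sect. 5, we use all averaging lengths $L$ together.

**Lemma 4.4** *Let $\vartheta\in(0,1]$. Suppose that there is $L_1=L_1(\theta,s,\gamma,\vartheta)\ge L_0$ such that*

$$W_{k+1}\le(1-\vartheta\beta_k^2)W_k+\vartheta D_k\quad\text{for all }k\text{ and all }L\ge L_1.\tag{4.8}$$

*Then, for every $z>0$, the following exponent is attainable:*

$$q=\frac{\log(1+ce^{-z}/\vartheta)}{\log(1+a/(\vartheta z))}.$$

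*Proof* We have $0<q<1$, since $c<a$ and $e^{-z}<1/z$. Fix $t$ and put

$$T_k:=\sum_{i=k}^tD_i,\qquad m_k:=\frac{zL_1^2}a+\sum_{i=k}^th_i^2.$$

Choose $Q=CR^2/(\vartheta m_0^q)$ so that $W_0/\vartheta+T_0\le Qm_0^q$ for every $L\ge L_1$. We prove by induction that $T_j\le Qm_j^q$ for $0\le j\le t$. The case $j=0$ is clear.

Assume the claim for all indices below $j$, and take $L^2=am_j/z\ge L_1^2$. We first show that

$$W_k/\vartheta+T_k\le Q(m_k+L^2/\vartheta)^q\qquad(0\le k\le j).\tag{4.9}$$

This holds for $k=0$. If it holds for some $k<j$, then (4.8), the induction hypothesis and the concavity of $m\mapsto m^q$ give

$$\begin{aligned}W_{k+1}/\vartheta+T_{k+1}&\le(1-\vartheta\beta_k^2)(W_k/\vartheta+T_k)+\vartheta\beta_k^2T_k\\&\le Q\big(m_k+L^2/\vartheta-h_k^2\big)^q=Q(m_{k+1}+L^2/\vartheta)^q.\end{aligned}$$

This proves (4.9).

Now iterate (4.5) from $j$ to $t$. Since $a\sum_{k=j}^t\beta_k^2\le z$, we get $0\le U_{t+1}\le e^zU_j-cT_j$. Thus $W_j\ge ce^{-z}T_j$, and (4.9) with $k=j$ gives

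$$(1+ce^{-z}/\vartheta)\,T_j\le Qm_j^q\big(1+a/(\vartheta z)\big)^q.$$

The choice of $q$ closes the induction.

Finally, $D_t=T_t\le CR^2(m_t/m_0)^q/\vartheta$. Here $m_t$ is bounded independently of $t$, and $m_0\ge(t+1)\gamma^2\lambda^2$. □

**Theorem 4.2** *Assume (3.2). For every $\gamma\in(0,2)$,*

$$q^*\ge\sup_{z>0}\frac{\log\big(1+(2/\gamma-1)e^{-z}\big)}{\log\big(1+2\kappa/(\gamma z)\big)}>0.\tag{4.10}$$

*If $\gamma\le\underline\gamma$, then $q^*=1$.*

*Proof* By (4.4), condition (4.8) holds with $\vartheta=1$. This gives (4.10).

Now let $\gamma\le\underline\gamma$ and $\vartheta\in(0,1)$. For large $L$, Lemma 4.3 gives $W_{k+1}-W_k\le\vartheta h_k\lambda\|w^k\|^2$. Adding $1-\vartheta$ times this inequality to $\vartheta$ times (4.4) yields (4.8). The exponent in Lemma 4.4 with $z=1$ tends to one as $\vartheta\to0$, and Remark 4.1 completes the proof. □

## 5 Sharpness results

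In this section $\theta\ne0$ and $B=0$, and we work in the scaled variables. We prescribe a trajectory with a constant step $h=\gamma\alpha$, where $\alpha>0$, and then construct sets on which Algorithm 1 follows it.

Fix a horizon $t$. A *block* consists of real Hilbert spaces for $x$ and $y$, an operator $K$ with $\|K\|\le s$, and points $u^0,\dots,u^{t+1}$. For a sequence $f$, write $(\delta f)^k:=(f^k-f^{k+1})/h$. For $k\le t$, define

$$d^k:=(\delta u)^k,\qquad\tilde u^k:=u^k-M^{-1}d^k,\qquad n^k:=d^k-S\tilde u^k.$$

With $\tilde u^*:=0$ and $j\in\{0,\dots,t,*\}$, put

$$\Delta_{kj}^l:=\langle n_l^k,\tilde u_l^k-\tilde u_l^j\rangle,\qquad E_k:=\|d^k\|_G^2-\alpha\|d^k\|^2.$$

Both quantities are additive under direct sums of blocks.

**Lemma 5.1** *Suppose that a block satisfies $\Delta_{kj}^l\ge0$, $E_k=0$ and $d^k\ne0$ for all indices. Then there is a finite-dimensional instance of (1.1) on polytopes, satisfying (3.2) and having the saddle point $0$, on which Algorithm 1 generates the given points and predictors.*

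*Proof* Restrict to the span of the $x^k,\tilde x^k$ and the span of the $y^k,\tilde y^k$, and compress $K$ to these spaces. This does not increase $\|K\|$. It preserves the equations $M(u^k-\tilde u^k)=d^k$ and the numbers $\Delta_{kj}^l$ and $E_k$.

Take $\mathcal X=\operatorname{conv}\{0,\tilde x^0,\dots,\tilde x^t\}$, and define $\mathcal Y$ in the same way. Then $n^k\in N_\Omega(\tilde u^k)$, so (3.1) holds. The equation $E_k=0$ says that $\alpha_k=\alpha$. Finally, $0\in\Omega$ and $F(0)=0$. □

Fix $q\in(0,1)$, and write $m=m_k:=m_*+t-k$ with $m_*$ large. Constants in $\mathcal O(\cdot)$ below are independent of $t,k,j$ and $m_*$. Put

$$\lambda_1:=\frac1{1+s\sqrt\theta}\quad(\theta>0),\qquad\lambda_1:=\frac1{1-\theta s^2}\quad(\theta<0),$$

so that $\overline\gamma=2\lambda_1/\Lambda_0$. Our first block oscillates rapidly and makes every $\Delta_{kj}^l$ with $j\ne k$ positive.

**Lemma 5.2** *Let $h>2\lambda_1$. If $\theta<0$, assume also that $h<2$ and $h\ne1$. There are $c_1,c_2>0$, independent of $q$, $t$ and $m_*$, and a block with $\|u^0\|=\mathcal O(1)$ such that*

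$$\Delta_{kj}^l\ge\big(c_1-\mathcal O(m_*^{-1})\big)m^{q-1}\quad(j\ne k),\qquad E_k=-\big(c_2+\mathcal O(m_*^{-1})\big)m^{q-1}.$$

*Proof* For $\omega\in(0,2\pi)$, let

$$\mu:=\frac h{1-e^{i\omega}}=\frac h2\Big(1+i\cot\frac\omega2\Big).$$

A *mode* is a pair $(\varsigma,d)\in[0,s]\times\mathbb C^2$. With $K=\varsigma$, the sequence $u^k=e^{i\omega k}\mu d$ has $d^k=e^{i\omega k}d$, $\tilde u^k=e^{i\omega k}\tilde u$ and $n^k=e^{i\omega k}n$, where

$$\tilde u=(\mu I-M^{-1})d,\qquad n=d-S\tilde u.$$

Put $\zeta_l:=n_l\overline{\tilde u_l}$ and $g:=1/(1-\theta\varsigma^2)$.

We first find an interval of frequencies $\omega$ and finitely many modes, depending smoothly on $\omega$, such that the sums of $\zeta_x$ and of $\zeta_y$ over the modes are real and positive.

Let $\theta<0$. For $(g,r)$ near $(h/2,0)$, the real matrix $M^{-1}+r(I+rS)^{-1}$ has a simple eigenvalue

$$g+r+i\sqrt{g(1-g)}+\mathcal O(r^2).$$

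The corresponding $\varsigma$ lies in $(0,s)$, because $\lambda_1<h/2<1$. As $h\ne1$, this eigenvalue is a local diffeomorphism of $(g,r)$. Hence it equals $\mu$ on an interval of frequencies, with $g$ and $r>0$ smooth in $\omega$.

Take $d$ to be an associated eigenvector. Then $\tilde u=r(I+rS)^{-1}d$, so $n=\tilde u/r$ and $\zeta_l=|\tilde u_l|^2/r$. Both numbers are positive, since $\tilde u$, like $d$, is not a multiple of a real vector.

Let $\theta>0$, and start at $\omega=\pi$, where $\mu=h/2$. If $h>2$, the mode $(0,(1,1))$ has $\zeta_x,\zeta_y>0$. Otherwise, choose $\varsigma$ such that $r:=h/2-1/(1+\varsigma\sqrt\theta)$ is positive and small, and take $d=(1,\sqrt\theta)$. Then $\tilde u=rd$, and again $\zeta_x,\zeta_y>0$.

For any mode at $\omega=\pi$, direct substitution gives

$$(\operatorname{Im}\zeta_x,\operatorname{Im}\zeta_y)=\varsigma g\operatorname{Im}(d_x\overline{d_y})\,(\varpi,\ \varpi-1-\theta),\qquad\varpi:=h-\frac{h^2}{4g}.$$

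The four modes with $\varsigma\in\{s/2,s\}$ and $d=(1,\pm i)$ thus have imaginary parts $\pm v_1,\pm v_2$, where $v_1,v_2\in\mathbb R^2$ are linearly independent. Add these modes with small equal weights; a weight means multiplying $d$ by its square root. The sums are still real and positive at $\omega=\pi$. For nearby $\omega$, a nonsingular $2\times2$ linear system adjusts two of the weights smoothly so that the sums remain real.

In either case, fix a nondegenerate compact interval $\mathcal I$ on which the construction works, and now let $\zeta_l$ denote the sums. Regard the modes as functions of $\omega$ in complex $L^2(\mathcal I)$ spaces, viewed as real Hilbert spaces, with $K$ acting by multiplication by $\varsigma$. Then

$$\langle n_l^k,\tilde u_l^j\rangle=Z_l(k-j),\qquad Z_l(r):=\int_{\mathcal I}\zeta_l\cos(\omega r)\,d\omega=\mathcal O\Big(\frac1{1+|r|}\Big).$$

Consequently,

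$$c_1:=\min_l\inf_{r\in\mathbb Z\setminus\{0\}}\big(Z_l(0)-Z_l(r)\big)>0,\qquad c_1\le Z_l(0).$$

Moreover, $0<Z_x(0)+Z_y(0)=\frac h2\|d^k\|^2-\|d^k\|_G^2$ and $h/2<\alpha$. Hence $E_k$ is a negative constant, which we call $-c_2$.

Finally, multiply $u^k$ by $a_k:=m_k^{(q-1)/2}$. After division by $a_ke^{i\omega k}$, the new $d^k,\tilde u^k,n^k$ differ from the old amplitudes by $\mathcal O(1/m_*)$ in $C^1(\mathcal I)$. Integration by parts gives

$$\langle n_l^k,\tilde u_l^j\rangle=a_ka_j\Big(Z_l(k-j)+\mathcal O\Big(\frac1{m_*(1+|k-j|)}\Big)\Big).$$

Since $|a_j/a_k-1|\le|k-j|/m_*$, this equals $a_k^2\big(Z_l(k-j)+\mathcal O(1/m_*)\big)$. The assertions follow. □

Our second block is a travelling profile that becomes narrower as $k$ approaches $t$.

**Lemma 5.3** *Let $0\le\varsigma<s$, $g=1/(1-\theta\varsigma^2)$, and let $\varphi\in C_c^\infty(\mathbb R)$ be real. Put*

$$\mathcal L_g\varphi(\xi):=\Big(\frac q2-\frac14\Big)\varphi-\frac\xi2\varphi'+\Big(\frac gh-\frac12\Big)\varphi''.$$

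*There is a block with $\|u^0\|^2=\mathcal O(m_0^q)$ such that, with $\varrho=(k-j)/\sqrt m$,*

$$\Delta_{kj}^l=\frac{m^{q-1}}h\Big(\langle\mathcal L_g\varphi,\varphi-\varphi(\cdot+\varrho)\rangle+\mathcal O(m_*^{-1/2})\Big),$$

$$E_k=\frac{2m^{q-1}}{h^2}\Big((g-\alpha)\|\varphi'\|^2+\mathcal O(m_*^{-1/2})\Big).$$

*For $j=*$, the shifted term is omitted.*

*Proof* Let both spaces be $L^2(\mathbb R)^2$, and set

$$K=\begin{pmatrix}J&\varsigma I\\\varsigma I&0\end{pmatrix},\qquad Jf(r):=\frac{f(r+r_0)-f(r-r_0)}{2r_0h}.$$

The operator $J$ is skew. We fix $r_0$ so large that $\|K\|\le s$. Define

$$f^k(r):=m^{q/2-1/4}\varphi(\xi),\qquad\xi:=\frac{r+m}{\sqrt m}.$$

Say that a term has *order* $i$ if its $L^2$ norm is $\mathcal O(m^{(q-i)/2})$. By Taylor's formula, a product of $i$ factors from $\{\delta,J\}$ applied to $f$ has order $i$, and replacing $J$ by $\delta$ changes it by a term of order $i+1$. Also, modulo order three,

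$$(\delta-J)f+g\delta^2f=h^{-1}m^{q/2-5/4}(\mathcal L_g\varphi)(\xi).\tag{5.1}$$

Put $e:=(1+\theta)g/2$ and $f_\pm:=g(f\pm e\,\delta f)$. Define $u:=Mw$, where

$$w_x:=\big((1-\delta)f_+,\ -\varsigma f_-\big),\qquad w_y:=\big((1-\delta)f_-,\ -\theta\varsigma f_+\big).$$

Then $\tilde u=Mw-\delta w$. The second components of $\tilde u_x$ and $\tilde u_y$ vanish identically, and those of $u_x$ and $u_y$ have order one. Modulo order two, the first components are

$$\begin{aligned}u_x&=f+(e-2g)\delta f,&\tilde u_x&=f+(e-3g)\delta f,\\u_y&=f+(\theta g-g-e)\delta f,&\tilde u_y&=f+(\theta g-2g-e)\delta f.\end{aligned}$$

The remainders are combinations of products of at least two factors, or of $(\delta-J)f$. They therefore have order three after a further application of $\delta$ or $J$.

The first components of $n_x$ and $n_y$ are $\delta u_x-J\tilde u_y$ and $\delta u_y-J\tilde u_x$. By the choice of $e$, both equal (5.1) modulo order three.

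All terms with index $k$ are supported within $\mathcal O(\sqrt m)$ of $-m$. Hence $\langle n_l^k,\tilde u_l^j\rangle$ and $\langle\mathcal L_g\varphi,\varphi(\cdot+\varrho)\rangle$ both vanish when $|\varrho|$ exceeds a fixed constant. For bounded $\varrho$, the first component of $\tilde u_l^j$ equals $m^{q/2-1/4}\varphi(\xi+\varrho)$ modulo order one. This proves the formula for $\Delta_{kj}^l$.

Finally, $\|d\|_G^2=\langle\delta u,\delta w\rangle$. To leading order this equals $2g\|\delta f\|^2$, while $\|d\|^2$ equals $2\|\delta f\|^2$ and $\|\delta f\|^2$ equals $h^{-2}m^{q-1}\|\varphi'\|^2$. This gives the formula for $E_k$. □

Choose $s_0\in(0,s)$, and let $g_1>g_2$ be the two numbers $1$ and $1/(1-\theta s_0^2)$. Given squares $\psi_1,\psi_2$ of real functions in $C_c^\infty(0,\infty)$, define

$$\mathcal E:=\int_0^\infty z^{-q}\sum_{i=1}^2(g_i-\alpha)\psi_i\,dz,\qquad\mathcal D:=\int_0^\infty z^{-q}\Big[\sum_{i=1}^2\Big(\psi_i'-\Big(\frac{2g_i}h-1\Big)\psi_i\Big)\Big]_-dz.$$

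**Lemma 5.4** *Suppose that $\alpha\ne1$, that $h=\gamma\alpha$ satisfies the hypotheses of Lemma 5.2, and that*

$$\mathcal D<\frac{2c_1}{c_2h}\,\mathcal E.\tag{5.2}$$

*Then there is $c_3>0$ such that, for every $t$, some bilinear instance on polytopes satisfies (3.2) and $\|d^t\|^2\ge c_3R^2(t+1)^{-q}$, with $R>0$. In particular, $q^*\le q$.*

*Proof* Write $\psi_i=\phi_i^2$. Let $\varphi_i$ be the real, even Schwartz function whose unitary Fourier transform is $|\omega|^{-q-1/2}\phi_i(\omega^2)$. Plancherel's identity, with $z=\omega^2$, gives $\|\varphi_i'\|^2=\int_0^\infty z^{-q}\psi_i\,dz$ and

$$\langle\mathcal L_{g_i}\varphi_i,\varphi_i-\varphi_i(\cdot+\varrho)\rangle=\frac12\int_0^\infty z^{-q}\big(1-\cos(\varrho\sqrt z)\big)\Big(\psi_i'-\Big(\frac{2g_i}h-1\Big)\psi_i\Big)dz.$$

The sum over $i$ is at least $-\mathcal D$, also when the shifted term is omitted.

Smooth truncation of $\varphi_i$ changes these quantities arbitrarily little, uniformly in $\varrho$. Since (5.2) is strict, we may assume that the $\varphi_i$ have compact support, after slightly changing the numbers $\mathcal D$ and $\mathcal E$.

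Take the direct sum of the two blocks given by Lemma 5.3 and the block of Lemma 5.2 multiplied by $a_*$, where

$$c_2a_*^2=2\mathcal E/h^2+(1-\alpha)\eta.$$

By (5.2), we can fix $\eta>0$ so small that $c_1a_*^2-\mathcal D/h-\eta>0$. For this sum and $j\ne k$,

$$\Delta_{kj}^l\ge\big(c_1a_*^2-\mathcal D/h-\mathcal O(m_*^{-1/2})\big)m^{q-1},\qquad E_k=-(1-\alpha)\big(\eta+\mathcal O(m_*^{-1/2})\big)m^{q-1}.$$

For large $m_*$, we may thus define $b_k>0$ by $b_k^2=-E_k/(1-\alpha)$.

Add one more block, with $K=0$, $y^k=0$ and $x^k=h\sum_{j=k}^tb_j\mathbf e_j$, where the $\mathbf e_j$ are orthonormal. In this block $n_x^k=d_x^k=b_k\mathbf e_k$. It contributes exactly $(1-\alpha)b_k^2$ to $E_k$, at least $-b_k^2$ to $\Delta_{kj}^x$, and nothing to $\Delta_{kj}^y$.

Now fix $m_*$ sufficiently large, independently of $t$. The total block has $E_k=0$ and $\Delta_{kj}^l\ge0$. Its oscillating part ensures that $d^k\ne0$ and that $\|d^t\|$ is bounded below independently of $t$. Also $R^2=\mathcal O((t+1)^q)$, since $\sum_kb_k^2=\mathcal O(m_0^q)$. Lemma 5.1 completes the proof. □

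**Theorem 5.1** *Let $\theta\ne0$, $(1+\theta)s<2$ and $\overline\gamma<\gamma<2$. Then $0<q^*<1$. In particular, for $\theta=\pm1$,*

$$q^*=1\iff\begin{cases}\gamma\le2(1-s),&\theta=1,\\ \gamma(1+s^2)\le2,&\theta=-1.\end{cases}$$

*Proof* We have $\gamma\Lambda_0>2\lambda_1$, and $g_1\to\Lambda_0$ as $s_0\to s$. Choose $s_0$ and $\alpha<g_1$ such that $h=\gamma\alpha>2\lambda_1$, $\alpha\ne1$ and $h\ne1$. If $\theta<0$, then $g_1=1$, so $h<2$. Put $a_1:=2g_1/h-1>0$.

Let $\phi\in C_c^\infty(0,\infty)$ increase to one, equal one on $[z_0,1]$, and decrease to zero on $[1,2]$. Take $\psi_1=\phi^2e^{a_1z}$ and $\psi_2=0$. The expression in brackets in $\mathcal D$ is $(\phi^2)'e^{a_1z}$. Therefore

$$\mathcal D\le e^{2a_1},\qquad\mathcal E\ge(g_1-\alpha)\int_{z_0}^1z^{-q}\,dz.$$

The last integral is arbitrarily large when $z_0$ is small and $q<1$ is close to one. Thus (5.2) holds for some $q<1$. The remaining assertions follow from Theorem 4.2, because $\underline\gamma=\overline\gamma$ for $\theta=\pm1$. □

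**Theorem 5.2** *Fix $\gamma\in(0,2)$ and $\theta\in\{-1,1\}$. Let $\varkappa=1/(1-s^2)$ if $\theta=1$, and $\varkappa=1+s^2$ if $\theta=-1$. Then*

$$\lim_{\varkappa\to\infty}q^*\log\varkappa=\log(2/\gamma).$$

*Proof* In both cases $\varkappa\le\kappa\le4\varkappa$. Taking $z=1/\log\varkappa$ in (4.10) gives $\liminf q^*\log\varkappa\ge\log(2/\gamma)$.

For the converse, fix $c_0>\log(2/\gamma)$. Choose $s_0$ with $g_1/g_2=\varkappa/2$, and set

$$q=\frac{c_0}{\log\varkappa},\qquad\alpha=g_2\log\varkappa,\qquad z_c=\frac{\log^2\varkappa}\varkappa,\qquad a_1=\frac{2g_1}h-1,\qquad a_2=1-\frac{2g_2}h.$$

For large $\varkappa$ we have $\alpha\ne1$, and $h$ satisfies the hypotheses of Lemma 5.2.

Consider first the discontinuous functions

$$\psi_1=e^{a_1(z-z_c)}\mathbf 1_{z<z_c},\qquad\psi_2=e^{-a_2(z-z_c)}\mathbf 1_{z>z_c}.$$

For these functions,

$$\frac{\mathcal E}\alpha\ge\frac{g_1-\alpha}{\alpha a_1}\,z_c^{-q}\big(1-e^{-a_1z_c}\big)-e^{a_2z_c}a_2^{q-1}\Gamma(1-q)\ \longrightarrow\ \frac\gamma2e^{c_0}-1>0\qquad(\varkappa\to\infty).$$

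Fix $\varkappa$ so large that $\mathcal E>0$.

To smooth this pair, choose smooth $j_1,j_2$ with $j_1^2+j_2^2=1$, such that $j_1=1$ up to $z_c$ and $j_2=1$ beyond a point just to the right of $z_c$. Let $\Psi$ solve

$$\Psi'=(a_1j_1^2-a_2j_2^2)\Psi,\qquad\Psi(z_c)=1.$$

Take $\psi_i=(\phi j_i)^2\Psi$, where $\phi\in C_c^\infty(0,\infty)$ increases to one, equals one on $[z_0,z_1]$, and then decreases to zero.

By dominated convergence, $\mathcal E$ tends to its positive value above as the transition interval shrinks, $z_0\to0$ and $z_1\to\infty$. The expression in brackets in $\mathcal D$ is $(\phi^2)'\Psi$, so

$$\mathcal D\le\sup_{z\ge z_1}z^{-q}\Psi(z)\to0.$$

Hence (5.2) holds for a suitable choice, and $q^*\le c_0/\log\varkappa$. Letting $c_0$ decrease to $\log(2/\gamma)$ completes the proof. □

## 6 Conclusion

Under the convergence assumptions of [9], the last iterate of Algorithm 1 has the optimal residual order whenever $\gamma<\underline\gamma$. For $\theta=\pm1$, this is the exact boundary at which the worst-case exponent drops below one, and for fixed $\gamma$ the exponent is asymptotic to $\log(2/\gamma)/\log\varkappa$. The loss beyond the boundary concerns only the last iterate: by Lemma 3.1(iii), the smallest squared residual among the first $t$ iterates is always $\mathcal O(1/t)$.

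Several questions remain open. For $|\theta|<1$, we do not determine whether $q^*=1$ when $\underline\gamma<\gamma\le\overline\gamma$, and for $\theta=0$ we have no example with $q^*<1$. At $\gamma=\underline\gamma$, our argument gives every exponent below one, while the exponent one itself is known there for $\theta=-1$ by [10]. We have no exact formula for $q^*$ beyond the threshold. Finally, our lower bounds allow the instance and its dimension to depend on $t$, so faster rates may hold on a fixed problem.
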